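# The Cost of Irreversibility in Average-Reward Multichain MDPs: A Classification of Transition Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multichain Markov decision process (MDP), some decisions cannot be undone, so learning may use up many trajectories, or *lives*. We determine, for every finite transition graph, the order of the minimax loss of long-run average reward over $K$ lives. There are exactly three possibilities: zero, $\Theta(1)$, and $\Theta(\sqrt K)$. They are separated by two explicit patterns in the graph, which we call forks and dilemmas. A graph has no dilemma exactly when optimal decisions to remain in or exit Bather's classes depend only on the ranking of the class gains. These are also exactly the graphs on which one can learn under arbitrarily changing exit probabilities. Detecting a dilemma is NP-complete.

For all graphs, we give an algorithm with regret $O(\sqrt{EK}\log^3K)$, where $E$ counts the irreversible state–action pairs. This bound involves no mixing time, bias span or transition probability, and its worst case is optimal up to logarithms. Given any lower bound on the positive transition probabilities, the decomposition can be discovered online. With no prior information, the minimax regret is linear.

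## 1 Introduction

Reinforcement learning (RL) under the average-reward criterion is usually studied in communicating MDPs. There a single trajectory suffices, because no finite amount of exploration affects the long-run reward. In a multichain MDP, one exploratory action can lower the attainable reward forever. Learning then consumes trajectories, and when each trajectory is the working life of a machine, they can be much scarcer than time steps.

Yu and Heidt [1] recently gave RL algorithms for general multichain MDPs that need only the transition graph. They use Bather's decomposition [2] to split the problem into communicating subproblems and an optimal stopping problem (OSP) [3, 4]. Their guarantees are asymptotic. They note that several trajectories may be needed, and they suggest that the decomposition could support continual learning when probabilities change but the graph does not. They also ask how qualitative structure can be learned and exploited apart from the probabilities.

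We make this question quantitative: *what does the transition graph say about the cost of learning?* Let $R_K(G)$ be the minimax total loss of gain over $K$ lives, among MDPs with graph $G$. Our main result, Theorem 3.1, classifies all graphs.

| Graph | $R_K(G)$ | What irreversible decisions depend on |
|---|---|---|
| No fork | $0$ | nothing |
| A fork but no dilemma | $\Theta(1)$ | the ranking of the class gains |
| A dilemma | $\Theta(\sqrt K)$ | the transition probabilities |

The same criterion settles the continual-learning question for exit probabilities. If they change arbitrarily between lives, the regret is bounded without a dilemma and linear with one (Theorem 3.2). We also determine the worst-case constant in the third regime up to logarithms (Theorem 4.2 and Corollary 4.3), and how far the graph assumption can be removed (Theorem 4.4).

Classifications of this kind are known for partial monitoring [6] and for feedback graphs [7]. We know of none for transition graphs. The closest structural work is by Le Roux and Pérez [8]. They characterize, through ordered partitions, when one state of a reachability problem is never worse than another, and they prove this relation coNP-complete using disjoint paths. Both ideas have counterparts here. Křetínský, Pérez and Raskin [9] study mean-payoff learning with a known graph inside end components. Algorithms that maintain upper bounds and collapse end components during learning go back to [10]; see also [11, 12]. Their guarantees are asymptotic or depend on the smallest transition probability. Generative-model bounds for multichain MDPs depend on the bias span and a transient time [13].

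Theorem 4.2 is related to horizon-free RL. For finite-horizon problems, Zhou et al. [15], improving on [14], obtain regret $\tilde O(\sqrt{SAK}+S^8A^3)$. Our bound concerns the stopping problem rather than a fixed horizon, counts only irreversible pairs, and has no additive term. Its proof splits a decreasing sequence of value functions dyadically in time. Chen, Lu and Zhang [16] use such a splitting with a generative model, together with a variance bound for the differences. We also split each difference by magnitude, using a truncation estimate familiar from elliptic equations with measure data [17].

Section 2 describes the setting. Section 3 states the classification, and Section 4 presents the algorithms. Sections 5 and 6 contain the detailed proofs. Section 7 discusses limitations.

## 2 Preliminaries

### 2.1 Bather's decomposition and the aggregated OSP

Consider a finite MDP with random rewards in $[0,1]$ and optimal gain $g^*$. Its *transition graph* $G$ lists the states that follow each state–action pair with positive probability.

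Bather's decomposition depends only on $G$. It divides the states into transient states and a family $\mathcal C$ of *classes*, which are the maximal end components of [5]. With its class-preserving actions, each class $C$ is a communicating MDP, whose optimal gain we denote by $\rho_C$. We call all other pairs *irreversible*: these are the exit pairs and the pairs at transient states. Let $E$ be their number. A class is *closed* if it has no exit pair.

The *nodes* are the classes and the transient states. Let $Z$ be the set of nodes and $\phi(s)$ the node containing state $s$. An irreversible pair $e$ belongs to a node $z_e$ and has an *exit law* $p_e$ on $Z$, whose support is the set of *successors* of $e$. A use of an irreversible pair is a *move*. We write $p_ef=\sum_xp_e(x)f(x)$.

The *options* at a node are its irreversible pairs and, if it is a class $C$, a *stop* with payoff $\rho_C$. To take an irreversible pair from within a class, one chooses class-preserving actions uniformly at random until its state is reached. We use two known facts about this OSP ([3, 4]; see [1, Lemmas 7.2, 7.4 and 7.5]).

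**(F1)** There is no nonempty set of nodes in which every node has an irreversible pair with all its successors in the set. Hence every policy makes finitely many moves almost surely (a.s.).

**(F2)** We have $g^*=V\circ\phi$, where $V$ is the unique solution of
$$V(z)=\max\Big\{\rho_z,\ \max_{e:\,z_e=z}p_eV\Big\},\tag{2.1}$$
with $\rho_z$ omitted at transient nodes.

Call an option *tight* if it attains the maximum in (2.1). A stationary OSP policy is optimal from every node exactly when it uses only tight options.

All exit laws with the prescribed supports, and all gains $\rho\in[0,1]^{\mathcal C}$, occur in MDPs with graph $G$. In our lower bounds, the class-preserving pairs of $C$ have the constant reward $\rho_C$, and irreversible pairs have reward zero.

### 2.2 The RL setting: lives and regret

The learner knows $G$ and $K$. Life $k$ begins at a state $s_k$, which an adversary may choose using the past. The learner acts and observes for an a.s. finite number of steps. It then *commits* to a policy, possibly history-dependent, that controls this life forever, and it turns to the next life. Let $Y_k$ be the limit inferior of the average reward in life $k$. The regret is
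$$\sum_{k=1}^K\mathbb E\,[g^*(s_k)-Y_k],$$
and every term is nonnegative. We let $R_K(G)$ be its infimum over learners of the supremum over initial states and MDPs with graph $G$.

In the *drifting setting*, the adversary also chooses new exit laws before each life, keeping $G$ and the classes' own dynamics and rewards. Each life is compared with the optimal gain of its own MDP.

A class can be learned within one life. The following stopping rule is of the type used in [18].

**Lemma 2.1 (Solving a class).** For every $\varepsilon,\delta>0$, there is a procedure that stays in a class $C$, halts a.s., and returns $\hat\rho_C\in[0,1]$ and a stationary policy $\pi_C$ on $C$. With probability at least $1-\delta$,
$$\rho_C\le\hat\rho_C\le g_{\pi_C}(s)+\varepsilon\qquad(s\in C).\tag{2.2}$$

*Proof.* Act uniformly at random within $C$. Let $\hat r,\hat p$ be the empirical rewards and transitions from the first $n$ samples of each pair. Choose $\beta_n\to0$ so that, with probability at least $1-\delta$, we have $|\hat r-r|\le\beta_n$ and $\|\hat p-p\|_1\le\beta_n$ for all pairs and all $n$. Halt at the first $n$ for which some number $\varrho$, function $h$ and policy $\pi$ satisfy
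$$\hat r+\hat ph-h\le\varrho-\beta_n(1+\|h\|_\infty)\quad\text{at all pairs},$$
$$\hat r+\hat ph-h\ge\varrho-\varepsilon+\beta_n(1+\|h\|_\infty)\quad\text{at the pairs of }\pi.$$
By the strong law, a solution of the optimality equation of $C$ eventually passes this test, with $\varrho=\rho_C+\varepsilon/2$. On the confidence event, $r+ph-h$ is at most $\varrho$ everywhere and at least $\varrho-\varepsilon$ under $\pi$. Summing along trajectories gives (2.2), with $\varrho$ clipped to $[0,1]$. ∎

The output depends only on the sample sequences of the individual pairs. Our algorithms solve each class at most once. We may therefore regard all outputs as drawn in advance, independently of everything else. We call them *correct* if (2.2) holds for every class.

## 3 Classification of transition graphs

### 3.1 Forks and dilemmas

The *option graph* has the nodes and the options as its vertices. Edges lead from each node to its options, and from each irreversible pair to its successors. A *fan* is a pair of simple paths that start at the same node, have no other vertex in common, and end at options.

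**Definition 3.1.** A *fork* is a fan that ends at two stops.

Call a set $W\subset Z$ *confining* if it can be ordered so that every irreversible pair at a node $z\in W$ has a successor in $W$ that precedes $z$. Suitable exit laws then keep the process in $W$ with probability close to one, whatever the learner does.

**Definition 3.2.** Let $W_0\subset W$ be confining sets. A *gamble* is an irreversible pair at a node of $W\setminus W_0$ that has

- a successor in $W_0$, and
- a successor from which a class can be reached by a path, possibly of length zero, with no node in $W$.

A *dilemma* consists of such sets and a fan whose nodes lie in $W\setminus W_0$, with one path ending at a gamble and the other at a gamble or a stop.

**Example 3.3.** Let $A,B,C$ be absorbing states, and let a further state have a safe action leading to $A$ and a risky action. If the risky action has successors $\{A,B\}$, there is a fork but no dilemma: the risk is worth taking exactly when $\rho_B\ge\rho_A$. If it has successors $\{B,C\}$, there is a dilemma.

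Next, take a line of states with absorbing ends, where each interior state has one action leading to its two neighbors. Add decision states that choose where to enter the line. Absorption probabilities are monotone along the line, so Theorem 3.2 below shows that there is no dilemma, however large $E$ is. Giving one interior state a second action with the same successors creates one. ⋄

### 3.2 Main results

**Theorem 3.1 (Trichotomy).** There is an absolute constant $c$ such that, for every transition graph $G$ and every $K\ge1$:

1. If $G$ has no fork, then $R_K(G)=0$.
2. If $G$ has a fork but no dilemma, then $1/4\le R_K(G)\le|\mathcal C|$.
3. If $G$ has a dilemma, then $R_K(G)=\Theta(\sqrt K)$, with constants depending only on $G$. Moreover,
$$\sqrt K/52\le R_K(G)\le c\sqrt{EK}\log^3(2K).$$

**Theorem 3.2 (When the graph can replace the probabilities).** The following are equivalent.

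- (a) $G$ has no dilemma.
- (b) For every ranking of the classes, with ties allowed, one stationary OSP policy is optimal for all exit laws and all class gains with that ranking.
- (c) $R_K(G)$ is bounded in $K$.
- (d) The minimax regret in the drifting setting is $o(K)$.

The minimax regret in the drifting setting is at most $|\mathcal C|$ when these conditions hold, and at least $K/8$ otherwise.

Thus, on a graph without a dilemma, the phase of [1] that learns the OSP from data is not needed for finding an optimal policy.

**Theorem 3.3 (Complexity).** Deciding whether $G$ has a dilemma is NP-complete, even with two classes and only one state that has a choice of action.

Unless $\mathrm P=\mathrm{NP}$, therefore, no quantity computable in polynomial time approximates $\limsup_KR_K(G)/\sqrt K$ within any finite factor for all graphs.

## 4 Learning algorithms

In both algorithms, $\bar\rho_k(C)=\hat\rho_C$ if $C$ was solved before life $k$, and $\bar\rho_k(C)=1$ otherwise. To *stop* at $C$ means to solve $C$, if this has not been done, and to commit to $\pi_C$. Let $C_k$ be the class at which life $k$ stops.

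### 4.1 Graphs without a dilemma

**Algorithm 1.** In life $k$, follow the OSP policy that condition (b) assigns to the ranking of $\bar\rho_k$. Solve classes with accuracy $\varepsilon$ and failure probability $\varepsilon/|\mathcal C|$.

By Proposition 5.3 below, this policy can be found by solving (2.1) with gains $\bar\rho_k$ and uniform exit laws.

**Proposition 4.1.** Under condition (b), Algorithm 1 has regret at most $|\mathcal C|+2K\varepsilon$, also in the drifting setting.

*Proof.* Incorrect outputs contribute at most $K\varepsilon$. Given correct outputs, $\bar\rho_k\ge\rho$. The chosen policy is optimal for the gains $\bar\rho_k$ under the true exit laws. Hence $g^*(s_k)$ is at most the conditional mean of $\bar\rho_k(C_k)$ at the start of life $k$. The number $\bar\rho_k(C_k)$ exceeds the gain of $\pi_{C_k}$ by at most $1$ at the first stop in that class, and by at most $\varepsilon$ afterwards. ∎

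### 4.2 Arbitrary graphs

Let $X_{e,1},X_{e,2},\dots$ be the outcomes of the successive uses of $e$. Let $N_k(e)$ count its uses before life $k$.

**Algorithm 2.** Round $K$ up to a power of two. Set $b=8\sqrt{K/E}$ and $U_0\equiv1$. Solve classes with accuracy $1/K$ and failure probability $1/(K|\mathcal C|)$. In life $k$:

1. For $U:Z\to[0,1]$, define
$$Q_k(e;U)=\frac{b+\sum_{i\le N_k(e)}U(X_{e,i})}{N_k(e)},$$
which is $+\infty$ if $N_k(e)=0$.
2. Let $U_k$ be the largest function $U$ such that $0\le U\le U_{k-1}$ and
$$U(z)\le\max\Big\{\bar\rho_k(z),\ \max_{e:\,z_e=z}Q_k(e;U)\Big\}\quad(z\in Z),\tag{4.1}$$
with $\bar\rho_k(z)$ omitted at transient nodes.
3. At node $z$, take a pair with $Q_k(e;U_k)\ge U_k(z)$ if there is one. Otherwise stop.

The largest function exists because zero is feasible and (4.1) is preserved under pointwise suprema.

**Theorem 4.2.** If $E\ge1$, Algorithm 2 has regret at most $c\sqrt{EK}\log^3(2K)$. Any upper bound on $E$ may replace $E$ in both the algorithm and the bound.

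The algorithm needs only the classes and their class-preserving pairs. It is optimal for that information. Let $E'$ count the irreversible pairs at nodes with at least two options.

**Corollary 4.3.** Suppose the learner knows only the classes and their class-preserving pairs, and at least two classes are closed. For $1\le E'\le K$, the minimax regret lies between $c^{-1}\sqrt{E'K}$ and $c\sqrt{E'K}\log^3(2K)$, for an absolute constant $c$. The lower bound holds already for one known graph with these classes and pairs.

*Proof.* For the upper bound, skip the transient states that have a single action, taking the next node of another kind as the outcome of a move. This preserves (F1) and $V$, and leaves $E'$ irreversible pairs.

For the lower bound, let every irreversible pair lead to two closed classes with gains $0$ and $1$. Give the other classes gain $1/2$. A node with at least two options and $E_z$ irreversible pairs is then a Bernoulli bandit, possibly with an extra known arm of mean $1/2$. Choose these bandits independently, and start $K_z=\lfloor KE_z/E'\rfloor\ge E_z$ lives at $z$. The regret there is $\Omega(\sqrt{E_zK_z})$, by [19] if $E_z\ge2$ and by the two-point argument of Proposition 5.4 if $E_z=1$. Sum over $z$. ∎

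### 4.3 Removing the transition graph

**Theorem 4.4.** Suppose the graph is unknown.

1. Given a lower bound $p_0>0$ on the positive transition probabilities and a number $\bar E\ge\max\{E,1\}$, a learner can achieve regret $O(\sqrt{\bar EK}\log^3(2K))$. The constant does not depend on $p_0$.
2. Without prior information, every learner has worst-case regret at least $K/4$ on MDPs with three states.

One may always take $\bar E$ to be the number of state–action pairs. Part 2 adapts a familiar obstruction to learning reachability objectives [20].

## 5 Proofs of the classification results

### 5.1 Supporting lemmas

**Lemma 5.1.** Fix exit laws, class gains and $\theta\in\mathbb R$.

1. The set $\{V\le\theta\}$ is confining. In particular, $Z$ is confining.
2. From every node with $V>\theta$, a class can be reached by a path whose nodes all have $V>\theta$.

*Proof.* For part 1, build the order greedily, appending a node when each of its irreversible pairs has a successor already listed. Suppose a nonempty set $D\subset\{V\le\theta\}$ remains. Each node of $D$ has a pair whose successors lie in $D\cup\{V>\theta\}$. Let $D'$ be the set of minimizers of $V$ on $D$. At $z\in D'$, this pair satisfies $p_eV\le V(z)$ and has no successor of smaller value. All its successors therefore lie in $D'$, contradicting (F1).

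For part 2, let $D$ be the set of nodes reachable by such paths, and let $D'$ be the set of maximizers of $V$ on $D$. If $D$ contains no class, each node of $D'$ has a tight irreversible pair. None of its successors has a larger value, so all lie in $D'$. This again contradicts (F1). ∎

**Lemma 5.2.** In a subgraph of the option graph, let $T$ be a set of options with no outgoing edges. Suppose $o\in T$ is reachable from a node $z$. Then either a fan from $z$ ends at $o$ and at another member of $T$, or some vertex $w\ne z$ lies on every path from $z$ to $T$.

*Proof.* If there is no such $w$, Menger's theorem gives a fan from $z$ to $T$. If $o$ is not one of its ends, take a simple path from $z$ to $o$, and let $y$ be its last vertex on the fan. On a branch containing $y$, replace the part after $y$ by the rest of this path. ∎

**Proposition 5.3.** Suppose $G$ has no dilemma. A stationary OSP policy that is optimal for $(p,\rho)$ is optimal for every $(p',\rho')$ in which $\rho'$ has the same ranking as $\rho$.

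*Proof.* The parameters with a given ranking form a convex set. By (F1), the value of a policy $\sigma$ is continuous on it, so the subset where $\sigma$ is optimal is relatively closed. It suffices to show that this subset is also relatively open.

Let $\sigma$ be optimal for $(p,\rho)$, with value $V$, and let $V'$ be its value under nearby parameters $(p',\rho')$. Extend $V'$ to options by $V'(e)=p'_eV'$, and by $\rho'_C$ at the stop of $C$. By continuity, options that are not tight for $(p,\rho)$ remain strictly inferior. We show that all tight options at a node $z$ have the same value under $V'$. Then $V'$ solves (2.1).

Let $v=V(z)$. Call a tight pair at a node of value $v$ *flat* if all its successors have value $v$. Form the subgraph consisting of the nodes of value $v$ and their tight options, deleting the edges out of pairs that are not flat. Let $T$ consist of its stops and its nonflat pairs. A nonflat tight pair has successors both above and below $v$. By Lemma 5.1, it is a gamble for
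$$W_0=\{V<v\},\qquad W=\{V\le v\}.$$

Start a random walk at any tight option of $z$, following $\sigma$ at nodes and $p'$ at flat pairs. It stays in the subgraph, reaches $T$ a.s., and makes $V'$ a bounded martingale. There are two cases.

*Only stops in $T$ are reachable from $z$.* These stops all have gain $v$ under $\rho$, so they have a common gain under $\rho'$. Every tight option of $z$ has that value.

*A gamble in $T$ is reachable from $z$.* The first alternative of Lemma 5.2 would give a dilemma. Hence the walk passes a.s. through a fixed vertex $w\ne z$, whichever tight option it starts from. Every tight option of $z$ has value $V'(w)$. ∎

In the lower bounds, we prescribe for each irreversible pair a law on some of its successors. We then mix in the uniform law on all its successors, with a small weight $\zeta$, so that the graph is exactly $G$. A move drawn from the uniform part is a *slip*.

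**Proposition 5.4.** If $G$ has a dilemma, then $R_K(G)\ge\sqrt K/52$, and the minimax regret in the drifting setting is at least $K/8$.

*Proof.* Let the fan start at $z$ and end at a gamble $e^*$ and an option $o$. Give the classes gain $0$ in $W_0$, gain $1/2$ in $W\setminus W_0$, and gain $1$ outside $W$. Fix $\varepsilon\le1/4$ and a small $\eta>0$. Define two MDPs $\mathcal M_\pm$ by the following laws.

- Pairs at nodes of $W_0$ go to an earlier node in the order of $W_0$.
- Outside $W$, pairs along a shortest-path forest toward the classes outside $W$ follow that forest. The other pairs there have any fixed law.
- The gamble $e^*$ goes to its designated successor outside $W$ with probability $1/2\pm\varepsilon$, and otherwise to $W_0$. If $o$ is a gamble, it does the same with probability $1/2$.
- The other pairs on the fan follow the fan with probability $1-\eta$. Otherwise they go to an earlier node in the order of $W$.
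- All remaining pairs at nodes of $W\setminus W_0$ go to an earlier node in the order of $W$.

Start every life at $z$. Below, $o(1)$ refers to letting $\zeta\to0$ and then $\eta\to0$, uniformly over learners. Following the two branches of the fan shows that $V(z)\ge1/2+\varepsilon-o(1)$ in $\mathcal M_+$ and $V(z)\ge1/2-o(1)$ in $\mathcal M_-$.

Under any policy, the expected number of moves before a slip or a departure from $W\setminus W_0$ is at most $|Z|\eta^{-|Z|}$. Within $W_0$, fewer than $|Z|$ moves are possible without a slip. So a slip before the first departure from $W$ has probability $o(1)$.

Let $B_k$ be the event that life $k$ uses $e^*$ before it has left $W\setminus W_0$. Without a slip, the first departure from $W$ can occur only through $e^*$ or $o$. A life that stays in $W$ earns at most $1/2$, and one that ends in $W_0$ earns zero. Therefore
$$\mathbb E_\pm Y_k\le\tfrac12\pm\varepsilon\,\mathbb P_\pm(B_k)+o(1).$$
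The regrets of life $k$ in the two MDPs thus sum to at least
$$\varepsilon\big(1-\mathbb P_+(B_k)+\mathbb P_-(B_k)\big)-o(1).\tag{5.1}$$

For small $\zeta$, each use of $e^*$ is the last one in its life with probability at least $1/5$. Each use contributes at most $16\varepsilon^2$ to the relative entropy between the two laws of the interaction. The total is at most $80K\varepsilon^2$. With $\varepsilon=1/(13\sqrt K)$, Pinsker's inequality bounds the total variation distance by $1/2$. Summing (5.1), one of the two regrets is at least $\varepsilon K/4-o(1)$.

In the drifting setting, take $\varepsilon=1/4$ and choose the sign independently for each life. The event $B_k$ is decided before any outcome of $e^*$ is seen in life $k$, so its probability does not depend on that life's sign. By (5.1), each life has regret at least $1/8-o(1)$. ∎

### 5.2 Proofs of the main results

*Proof of Theorem 3.2.* Proposition 5.3 gives (a) ⇒ (b). Proposition 4.1, with $\varepsilon\to0$, gives (b) ⇒ (c) and (b) ⇒ (d). By Proposition 5.4, each of (c) and (d) implies (a). The same propositions give the stated bounds. ∎

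*Proof of Theorem 3.1.* **Part 1.** By (F1), a closed class is reachable from every node. A class that is not closed would therefore be the start of a fork, so all classes are closed. At each transient node, Lemma 5.2 gives a vertex lying on all paths to the stops. As in Proposition 5.3, all options there have the same value under any policy. Every OSP policy is thus optimal. Solving the class reached, with arbitrarily good accuracy and confidence, gives $R_K(G)=0$.

**Part 2.** The upper bound follows from Propositions 5.3 and 4.1. For the lower bound, it suffices to consider the first life.

Suppose some class is not closed. Let $z$ be the first such class in a confining order of $Z$, and send every pair to an earlier node. After an exit from $z$, the process descends to a closed class unless it slips. Give $z$ gain $1/2$, and give all other classes a common gain, either $0$ or $1$. Starting at $z$, the probability $q$ of ever using an exit pair is the same in both MDPs. The regrets are at least $q/2-o(1)$ and $(1-q)/2$.

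Suppose instead that all classes are closed. Route the pairs along a fork leading to classes $C$ and $C'$. Give one of these classes gain $1$, and all other classes gain $0$. The optimal gain is $1-o(1)$ in both MDPs, but the learner's absorption law is the same in both. One regret is at least $1/2-o(1)$.

**Part 3.** The displayed bounds are Proposition 5.4 and Theorem 4.2. To remove the logarithm for fixed $G$, run a separate bandit algorithm for each initial node. Its arms are the finitely many stationary OSP policies, and its reward is $\hat\rho_{C_k}$. The algorithm of [21] has regret $O(\sqrt{mK})$ for $m$ arms with rewards in $[0,1]$. Hence $R_K(G)=O(\sqrt K)$. ∎

*Proof of Theorem 3.3.* The two orders and the paths in Definition 3.2 form a certificate that can be checked in polynomial time.

For hardness, we reduce from the NP-complete problem [22] of deciding whether a digraph has vertex-disjoint paths $x_1\to y_1$ and $x_2\to y_2$, for four distinct vertices. Make $y_1,y_2$ absorbing, and delete the vertices that can reach neither. We may assume that $x_1,x_2$ survive. Give every other vertex one action leading to its out-neighbors. Add a state with two pairs: $e_1$ with successors $\{x_1,y_2\}$, and $e_2$ with successors $\{x_2,y_1\}$.

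Let $h$ be the probability of absorption at $y_1$. Some exit laws give $p_{e_1}h<p_{e_2}h$. By Theorem 3.2, there is a dilemma exactly when other laws give $p_{e_1}h>p_{e_2}h$. Concentrating the laws along disjoint paths achieves this.

Conversely, suppose $p_{e_1}h>\theta>p_{e_2}h$. Then $h(x_1)>\theta>h(x_2)$. Delete the added state and apply Lemma 5.1(2) to $h$ and to $1-h$. This gives a path $x_1\to y_1$ in $\{h>\theta\}$ and a path $x_2\to y_2$ in $\{h<\theta\}$. They are disjoint. ∎

## 6 Regret proofs for Algorithm 2

### 6.1 Conventions

We may take $K\ge2$ to be a power of two. For a large absolute constant $c_0$, set
$$L=c_0\log K,\qquad\lambda=L\sqrt{E/K},\qquad\gamma=K^{-30}.$$
Then $b=8L/\lambda$ and $EL^2/\lambda=\lambda K$. We must bound the regret by $O(L^2\lambda K)$. We may assume that $L^2\lambda$ is below a small absolute constant, since the bound is otherwise trivial. In particular, $E\le K$ and $K$ is large. The symbol $\lesssim$ hides absolute constants, and *with high probability* means with probability $1-O(1/K)$.

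Condition on correct outputs of Lemma 2.1. In this section, $V$ is the solution of (2.1) with gains $\hat\rho$, so $V\circ\phi\ge g^*$. Let $\partial$ be the set of closed classes and $Z^\circ=Z\setminus\partial$. Note that $|Z^\circ|\le E$.

A closed class is solved in the life that first enters it. We may therefore redefine $U_k=\hat\rho$ on $\partial$ for all $k\ge0$ without changing any $Q_k(e;U_k)$. Say that $z$ *drops* at $k$ if $U_k(z)<U_{k-1}(z)$. By maximality, (4.1) holds with equality at a drop. The proof uses only the following properties.

- **(P1)** The $U_k$ are nonincreasing in $k$ and take values in $[0,1]$, with $U_0=1$ on $Z^\circ$. They equal $\hat\rho$ on $\partial$ and are at least $\hat\rho$ on all classes.
- **(P2)** If $e$ is used in life $k$, then $\sum_{i\le N_k(e)}[U_k(z_e)-U_k(X_{e,i})]\le b$.
- **(P3)** If $z_e$ drops at $k$, the same sum is at least $b$.
- **(P4)** $U_k(C_k)\le\hat\rho_{C_k}$ in all but at most $E$ lives. The exceptions are first stops at classes that are not closed.

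Regard the sequences $(X_{e,i})_i$ as independent i.i.d. sequences drawn in advance. For $f:Z\to\mathbb R$, define
$$A_ef=p_ef-f(z_e),\qquad\Gamma_ef=p_e\big[(f-f(z_e))^2\big],\qquad\xi_{e,n}f=\sum_{i\le n}[f(X_{e,i})-p_ef].$$

We use the following form of Freedman's inequality [23]. If $d_i$ are martingale differences with $|d_i|\le a$ and conditional variances $v_i$, then for $0<\theta\le1$,
$$\mathbb P\Big(\exists n:\ \sum_{i\le n}d_i>\frac\theta a\sum_{i\le n}v_i+\frac{ay}\theta\Big)\le\exp(-y).\tag{6.1}$$

For $s\in Z^\circ$, let $q_s(x)$ be the minimal probability of never visiting $s$ from $x$, among OSP policies that stop only in $\partial$. Thus $q_s(s)=0$, $q_s=1$ on $\partial$, and $q_s(z)=\min_{e:\,z_e=z}p_eq_s$ elsewhere. Define
$$\kappa_e=p_eq_{z_e},\qquad n_e=\lceil L/\kappa_e\rceil.$$
By (F1), $\kappa_e>0$. Also $n_e\kappa_e\le2L$. The number $n_e$ is the natural time scale of $e$, and the algorithm does not know it.

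Index the moves by $t$. Move $t$ uses $e_t$ in life $k(t)$ and has outcome $X_t$. Set $m_t=\max\{N_{k(t)}(e_t),n_{e_t}\}$. For an interval $I$ of lives, write $t\in I$ if $k(t)\in I$, and define
$$H_I=\sum_{t\in I}\frac1{m_t},\qquad\mathcal V_I(f)=\sum_{t\in I}\Gamma_{e_t}f,\qquad M_I(f)=\sum_{t\in I}[f(X_t)-p_{e_t}f],$$
$$\omega_t(f)=\max_{m_t\le n\le Kn_{e_t}}\frac{|\xi_{e_t,n}f|}n,\qquad\|f\|_I=|M_I(f)|+\sum_{t\in I}\omega_t(f).$$
The seminorm $\|\cdot\|_I$ collects all the sampling errors.

### 6.2 Supporting lemmas

**Lemma 6.1 (Optimism and time scales).** With high probability:

1. Each $e$ is used at most $n_e$ times in each life, and $\sum_{t:\,e_t=e}1/m_t\le3\log(K+1)$.
2. $U_k\ge V-\lambda$ for all $k$.
3. $U_k(s)-U_k(x)\le2q_s(x)$ for all $k$, $s\in Z^\circ$ and $x\in Z$.
4. If $z_e$ drops at $k$, then $N_k(e)>n_e$.

*Proof.* After a use of $e$, the life returns to $z_e$ with probability at most $1-\kappa_e$. More than $n_e$ uses thus have probability at most $\exp(-L)$. Outside these events, $N_{k+1}(e)+n_e\le3\max\{N_k(e),n_e\}$. Comparison with an integral gives part 1.

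Suppose $f$ takes values in $[0,1]$ and $A_ef=0$. For $0<\theta\le1$, let $u=f-\theta f(1-f)$. Then $A_eu=\theta\Gamma_ef$ and $\Gamma_eu\le4\Gamma_ef$. By (6.1) with parameter $\theta/4$, except with probability $\exp(-L)$,
$$\sum_{i\le n}[u(z_e)-u(X_{e,i})]\le4L/\theta\qquad\text{for all }n.\tag{6.2}$$
Apply this in two ways:

- with $(f,\theta)=(V,\lambda)$, for a tight pair at each node that has no tight stop;
- with $(f,\theta)=(1-q_s,1)$, for a minimizing pair at each node of $Z^\circ\setminus\{s\}$.

In both cases the right side of (6.2) is less than $b$. We now prove by induction on $k$ that $U_k\ge u$ for
$$u=V-\lambda V(1-V)\qquad\text{and for}\qquad u=U_k(s)-1+(1-q_s)^2.$$
These inequalities imply parts 2 and 3, and they hold at $k=0$.

By induction and monotonicity, $u\le U_{k-1}$. If $u-U_k$ has a positive maximum at $z$, then $z$ drops at $k$. In the first case, $z$ has no tight stop, by (P1). In the second, $z\ne s$. So (6.2) applies to some pair at $z$. But $U_k(z)-U_k(x)\le u(z)-u(x)$ for every $x$, which contradicts (P3).

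Finally, (6.1) gives $\sum_{i\le n_e}q_{z_e}(X_{e,i})\le2n_e\kappa_e+L\le5L$ for all $e$, with high probability. Since $10L<b$, part 4 follows from part 3 and (P3). ∎

We work on this event from now on. The next lemma controls the drift of both the current and the future value functions along the current life.

**Lemma 6.2 (Drifts).** For every move $t$, with $k=k(t)$, and every $k'$ with $k\le k'\le K$,
$$A_{e_t}U_k\ge-b/m_t-\omega_t(U_k),\tag{6.3}$$
$$A_{e_t}U_{k'}\le\max\{A_{e_t}U_k,\ \omega_t(U_{k'})\}.\tag{6.4}$$

*Proof.* Write $e=e_t$ and $z=z_e$. If $N_k(e)\ge n_e$, then (6.3) follows from (P2). Otherwise, Lemma 6.1(3) gives $A_eU_k\ge-2\kappa_e\ge-b/n_e$.

If $U_{k'}(z)=U_k(z)$, monotonicity gives $A_eU_{k'}\le A_eU_k$. Otherwise, let $j\in(k,k']$ be the last drop of $z$ up to $k'$, and put $n=N_j(e)$. Then $m_t\le n\le Kn_e$ by Lemma 6.1. Since $U_{k'}(z)=U_j(z)$ and $U_{k'}\le U_j$, property (P3) gives $nA_eU_{k'}+\xi_{e,n}U_{k'}\le-b$. This proves (6.4). ∎

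Call $f$ *regular* if $n_e\,p_e|f-f(z_e)|\le K^7$ for every $e$. Regular functions can be discretized at a precision that does not depend on the length of the lives.

**Lemma 6.3 (Regularity).** With high probability:

1. Every 2-Lipschitz function of some $U_k$, or of some $U_j-U_k$, is regular.
2. If $f$ is a difference of two regular functions and $\|f\|_\infty\le1$, then for every $I$,
$$\|f\|_I\le K^{10}\|f\|_\infty^{1/2},\qquad\mathcal V_I(f)\le K^{10}\|f\|_\infty.$$

*Proof.* Let $B$ range over $\partial$ and the singletons of $Z^\circ$. Let $\nu_n(B)$ count the $i\le n$ with $X_{e,i}\in B$. By Kolmogorov's inequality, with high probability, all $e$ and $B$ satisfy
$$\max_{n\le Kn_e}|\nu_n(B)-np_e(B)|\le\sqrt{K^5n_ep_e(B)}.\tag{6.5}$$
For $n_e\le n\le Kn_e$, it follows that
$$\tfrac12np_e(B)-K^5\le\nu_n(B)\le2np_e(B)+K^5.\tag{6.6}$$

For part 1, it suffices to show that $n_ep_e|U_k-U_k(z)|\lesssim K^6$, where $z=z_e$. The negative part contributes at most $4L$, by Lemma 6.1(3). The positive part vanishes if $z$ has not dropped.

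Otherwise, let $j\le k$ be the last drop of $z$. Put $n=N_j(e)$ and $u=(U_j-U_j(z))_+$, so that $u\ge(U_k-U_k(z))_+$. By (P3), Lemma 6.1(3) and (6.6),
$$\sum_{i\le n}u(X_{e,i})\le2\sum_{i\le n}q_z(X_{e,i})\lesssim n\kappa_e+K^6\lesssim K^6.$$
The lower bound in (6.6) on $Z^\circ$, together with $p_e(\partial)\le\kappa_e$, now gives $n_ep_eu\lesssim K^6$.

For part 2, we have $n_e\Gamma_ef\le4K^7\|f\|_\infty$. Each of the at most $K$ pairs is used at most $Kn_e$ times, which gives the bound on $\mathcal V_I$. Next, center $f$ at $f(z_e)$. Use (6.5) and Cauchy–Schwarz on $Z^\circ$, and (6.6) with $n=Kn_e$ on $\partial$. This gives
$$\max_{n\le Kn_e}|\xi_{e,n}f|\le\sqrt{K^6n_e\Gamma_ef}+2K^6\|f\|_\infty\le K^7\|f\|_\infty^{1/2}.$$
The seminorm $\|f\|_I$ is at most $2E+H_I\le K^3$ times this bound. ∎

For $a\in\{\frac12,\frac14,\dots,\gamma\}$, define the truncation
$$\psi_a(y)=\min\{(y-a)_+,\,a\}.$$
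Then $y=\min\{y,\gamma\}+\sum_a\psi_a(y)$ on $[0,1]$. Call a regular function *admissible* if its restriction to $\partial$ is zero, $\psi_a(\hat\rho)$ or $\psi_a(\hat\rho)^2$ for one of these $a$. Put $d(f)=1+|\{z\in Z^\circ:f(z)\ne0\}|$.

**Lemma 6.4 (Uniform error bound).** With high probability, for every dyadic interval $I$, every power of two $a\in[\gamma^2,1]$, and every admissible $f:Z\to[0,a]$,
$$\|f\|_I\lesssim\frac\lambda a\mathcal V_I(f)+\frac a\lambda\big(LH_I+L^2d(f)\big)+\gamma.\tag{6.7}$$

*Proof.* First fix $f$, $a$ and $I$, and write $d=d(f)$. Let $y_e\ge0$ be the smallest number such that
$$|\xi_{e,n}f|\le(\lambda/a)\,n\Gamma_ef+ay_e/\lambda\qquad\text{for all }n.$$
The $y_e$ are independent, and $\mathbb P(y_e>y)\le2\exp(-y)$ by (6.1). Hence
$$\mathbb E\exp\Big(\tfrac12\sum_e(y_e-L)_+\Big)\le\big(1+2\exp(-L)\big)^E\le2.$$
Except with probability $2\exp(-dL)$, we therefore have $\sum_e(y_e-L)_+\le2dL$. Lemma 6.1(1) then gives
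$$\sum_{t\in I}y_{e_t}/m_t\lesssim LH_I+L^2d.$$
This bounds $\sum_{t\in I}\omega_t(f)$ as required. A direct application of (6.1) with $y=dL$ bounds $|M_I(f)|$, with the same failure probability.

The admissible functions form a deterministic set. For each $a$, boundary restriction and support, choose one admissible representative from every cell of a grid of mesh $\gamma^4$ that meets this set. There are $K^{O(d)}$ choices of $I$, $a$ and a representative with $d(f)=d$. For large $c_0$, a union bound covers them all.

Finally, let $f'$ be the representative of $f$. Lemma 6.3(2) gives $\|f-f'\|_I\le\gamma$ and $\mathcal V_I(f-f')/a\le\gamma$. Since $\mathcal V_I(f')\le2\mathcal V_I(f)+2\mathcal V_I(f-f')$, the bound transfers to $f$. ∎

### 6.3 Proof of Theorem 4.2

Work on the events of the preceding lemmas. Their complements contribute $O(1)$ to the regret.

**Step 1: decomposition in time and magnitude.** Write $K=2^J$. For $0\le j\le J$, let $\mathcal I_j$ be the partition of the lives into $2^j$ equal intervals. For a move $t$, let $U^j_t$ be the value function of the last life in the interval of $\mathcal I_j$ containing $k(t)$. Thus $U^J_t=U_{k(t)}$.

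For $I\in\mathcal I_0$, put $D_I=U_K$. For $I\in\mathcal I_j$ with $j\ge1$, put $D_I=U_{\max I}-U_{\max I'}$, where $I'\in\mathcal I_{j-1}$ contains $I$. Then $U^j_t$ is the sum of the $D_I$ over the intervals containing $k(t)$ at levels $0,\dots,j$.

By monotonicity, $D_I\ge0$ and $\sum_{I\in\mathcal I_j}D_I\le1$ pointwise. A node therefore belongs to the support of $\psi_a(D_I)$ for at most $1/a$ intervals of a level. Also, $D_I$ vanishes on $\partial$ when $j\ge1$. Hence
$$\sum_{I\in\mathcal I_j:\ \psi_a(D_I)\ne0}d\big(\psi_a(D_I)\big)\le2E/a,\qquad\sum_{I\in\mathcal I_j}H_I\lesssim EL.\tag{6.8}$$

Define the total error
$$\Lambda=\sum_{j=0}^J\sum_{I\in\mathcal I_j}\Big(\|\min\{D_I,\gamma\}\|_I+\sum_a\|\psi_a(D_I)\|_I\Big).$$
By Lemma 6.3, the terms involving $\min\{D_I,\gamma\}$ sum to at most $1$. By the triangle inequality, for every $j$,
$$\Big|\sum_t[U^j_t(X_t)-p_{e_t}U^j_t]\Big|+\sum_t\omega_t(U^j_t)\le\Lambda.\tag{6.9}$$

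**Step 2: total drift.** The realized increments of $U^j_t$ telescope within each life. With (6.9), this gives
$$\Big|\sum_tA_{e_t}U^j_t\Big|\le K+\Lambda.$$
Also $\sum_tb/m_t\lesssim\lambda K$. By (6.3), the negative parts of the $A_{e_t}U^J_t$ sum to $O(K+\Lambda)$, and hence so do their absolute values. By (6.4) and (6.9), the same holds for the positive parts of the $A_{e_t}U^j_t$, and hence for their absolute values. Taking differences,
$$\sum_{I\in\mathcal I_j}\sum_{t\in I}|A_{e_t}D_I|\lesssim K+\Lambda.\tag{6.10}$$

**Step 3: variances of the truncations.** Fix $j$ and $a$, and let $\mathcal V=\sum_{I\in\mathcal I_j}\mathcal V_I(\psi_a(D_I))$. On $[0,1]$, define
$$F(y)=\int_0^y\psi_a(x)\,dx=\tfrac12\psi_a(y)^2+a\sum_{a'>a}\psi_{a'}(y).$$
Since $\psi_a$ is nondecreasing and 1-Lipschitz,
$$\tfrac12\big(\psi_a(y')-\psi_a(y)\big)^2\le F(y')-F(y)-\psi_a(y)(y'-y).$$
Averaging over an exit law gives
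$$\tfrac12\Gamma_e\psi_a(D_I)\le A_eF(D_I)+a|A_eD_I|.$$

Sum this over all moves. The realized increments of $F(D_I)$ telescope to at most $a$ per life. Using the second expression for $F$ and (6.10), we obtain
$$\mathcal V\lesssim a(K+\Lambda)+\sum_{I\in\mathcal I_j}\big|M_I\big(\psi_a(D_I)^2\big)\big|.$$
The function $\psi_a(D_I)^2$ is admissible, takes values in $[0,a^2]$, and satisfies $\Gamma_e(\psi_a(D_I)^2)\le4a^2\Gamma_e\psi_a(D_I)$. By (6.7) and (6.8), the last sum is
$$\lesssim\lambda\mathcal V+aEL^2/\lambda+\gamma K\lesssim\lambda\mathcal V+aK.$$
Since $\mathcal V$ is finite and $\lambda$ is small, we conclude that $\mathcal V\lesssim a(K+\Lambda)$.

**Step 4: conclusion.** Insert this variance bound and (6.8) into (6.7):
$$\sum_{I\in\mathcal I_j}\|\psi_a(D_I)\|_I\lesssim\lambda(K+\Lambda)+EL^2/\lambda+\gamma K\lesssim\lambda(K+\Lambda).$$
There are $O(L^2)$ pairs $(j,a)$, so $\Lambda\lesssim L^2\lambda(K+\Lambda)$. Since $L^2\lambda$ is small, $\Lambda\lesssim L^2\lambda K$.

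Telescoping once more, (6.3) and (6.9) give
$$\sum_k\big[U_k(\phi(s_k))-U_k(C_k)\big]\le\sum_tb/m_t+\Lambda\lesssim L^2\lambda K.$$
By Lemma 6.1(2), $g^*(s_k)\le U_k(\phi(s_k))+\lambda$. By (P4) and (2.2), the gain of the committed policy is at least $U_k(C_k)-1/K$ in all but $E$ lives. The regret is therefore $O(L^2\lambda K)=O(\sqrt{EK}\log^3K)$. Throughout, $E$ served only as an upper bound. ∎

### 6.4 Proof of Theorem 4.4

**Part 1.** We collapse end components as they are found, following [10]. Let there be $n_S$ states and $n_A$ pairs. Call a pair *resolved* after $\lceil p_0^{-1}\log(2Kn_Sn_A)\rceil$ uses, and take its successors to be those seen so far. With probability at least $1-1/K$, all these sets are correct. At an additive cost of $1$, we may analyze an ideal learner that is told the true successors of each pair when it is resolved.

The *blocks* are the maximal end components formed by resolved pairs. Run Algorithm 2 with $\bar E$, treating blocks as classes, the other states as transient, and all pairs not internal to a block as irreversible. Record outcomes as states, and store $U_k$ as a function on states. Update the blocks immediately, but update $U_k$ and $Q_k$ only between lives.

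Call a true class *complete* once all its class-preserving pairs are resolved. A complete class is a block, whose noninternal pairs are exactly its exit pairs.

In an incomplete class $C$, every block, and every state outside the blocks, has a class-preserving pair that is not internal to a block. Such a pair has $Q_k>1$ when $U=1$ on $C$. By induction and maximality, $U_k=1$ on every class that is incomplete at the start of life $k$. The learner therefore never stops in an incomplete class.

It follows that each $U_k$ is constant on true classes and drops only at complete classes or transient states. A closed class is completed and solved in the life that first enters it. Hence (P1)–(P4) hold for the true nodes and the true irreversible pairs, and Section 6.3 applies.

It remains to check that the learner commits in finite time. If a resolved pair ever shows a new successor, let the actual learner commit immediately in this and all later lives. Suppose it acts forever in one life without this happening. The pairs used infinitely often a.s. form an end component [5]. They are correctly resolved, so they are internal to one block. But the random walk in that block a.s. reaches the selected noninternal pair, finishes the procedure of Lemma 2.1, or exposes a new successor. This is a contradiction. The same argument covers the ideal learner.

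**Part 2.** Take two absorbing states with rewards $1/2$ and $1$, and start every life at a third state. There, the action *leave* goes to the state with reward $1/2$. The action *wait* earns zero, goes to the state with reward $1$ with probability $\eta$, and otherwise stays put.

Let $q_k$ be the probability that life $k$ eventually uses *leave* when $\eta=0$. The regret in that MDP is $\sum_k(1-q_k)/2$. Leaving in life $k$ is preceded by finitely many steps of that life and finitely many observed steps of earlier lives. By coupling, its probability is at least $q_k-o(1)$ as $\eta\downarrow0$. For $\eta>0$ the optimal gain is $1$, so the regret is at least $\sum_kq_k/2-o(1)$. The supremum over $\eta\ge0$ is at least $K/4$. ∎

## 7 Concluding remarks

The transition graph determines whether irreversibility costs nothing, a bounded amount, or order $\sqrt K$. The boundary of the last regime is also the boundary at which optimal decisions stop being transferable across exit probabilities. A learner that keeps only Bather's classes and class-preserving pairs loses this distinction, and Corollary 4.3 gives its cost up to logarithms.

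Three limitations remain. We count lives rather than steps, and a life may explore for a very long time. Algorithm 2 stores transition counts, so it is not model-free in the sense of [1]. Finally, for an individual graph with a dilemma, we do not determine the coefficient of $\sqrt K$. Theorem 3.3 makes an efficiently computable formula unlikely, but a characterization through packings of dilemmas may be possible. It would also be useful to have one efficient algorithm that attains both Proposition 4.1 and Theorem 4.2 without knowing which regime applies.
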